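# On the Largest Projection of a Consistency Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Håvardstun, Kratochvíl, Sunde and Telle found the concept class of a given size with the fewest label patterns on an average set of $q$ instances. We study the same question when a teacher chooses the instances. Let $K(n,q,T)$ be the largest number of distinct rows in a binary matrix with $n$ columns, no $q$ of which show more than $T$ patterns. We determine $\log K$ up to an absolute constant factor for all $n,q,T$. When $T$ is superpolynomial and subexponential in $q$, we determine $\log K$ up to a factor $1+o(1)$, outside two transition ranges of $n$. For such $T$ we find a quadratic law: if $z=\log(2n/\log T)/\log(2q/\log T)$ is $o(\log(q/\log T))$, then
$$T^{(1-o(1))z^2}\le K\le T^{(1+o(1))(z^2+1)}.$$

## 1 Introduction

A finite concept class is described by its binary consistency matrix $M$, which has a row for each concept and a column for each instance. In machine learning the instances are drawn at random, while in machine teaching [10] they are selected by a teacher. A basic quantity in both settings is $\mathrm{dif}(M(Q))$, the number of distinct rows left when $M$ is projected on a set $Q$ of columns. It counts the labellings of $Q$ consistent with some concept. It is also the size of the largest subclass that can be taught without clashes [7] when all examples must come from $Q$.

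The analysis of the Greedy teacher led Ferri et al. [8] to ask how small $m_q(M)=\sum_{|Q|=q}\mathrm{dif}(M(Q))$ can be. Håvardstun, Kratochvíl, Sunde and Telle [11] proved that, for $1\le q\le n$, every matrix $M$ with $k$ distinct rows and $n$ columns satisfies
$$m_q(M)\ge m_q(H_{n,k}),\tag{1}$$
where the rows of $H_{n,k}$ are the numbers $0,\dots,k-1$ in binary. Simon and Telle [15] later used this to compare teaching models.

Inequality (1) describes a random set of columns. A teacher would take the best set, and obtain
$$\Pi_M(q)=\max_{|Q|=q}\mathrm{dif}(M(Q)).$$
This is the growth function of Vapnik and Chervonenkis [16]. Now $H_{n,k}$ is the easiest matrix, since $\lceil\log_2 k\rceil$ columns separate all its rows. How small can $\Pi_M(q)$ be for a matrix with $k$ distinct rows? Equivalently, how many rows can $M$ have if $\Pi_M(q)\le T$?

The case $T=2^q-1$ is the Sauer–Shelah lemma [13, 14], and the case $T\le q$ is Bondy's theorem [4]. Other values of $T$ were studied by Frankl [9] and by Bollobás and Radcliffe [3], among others. Bukh and Goaoc [5] treated fixed $q$ and $T$ with $n\to\infty$. The closest earlier work is that of Alon, Moshkovitz and Solomon [2]. For $k=n^r$ and $q=\alpha n$ with $r,1/\alpha\le n^{o(1)}$, they showed that the minimum of $\Pi_M(q)$ is $n^{(1+o(1))\mu}$, where
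$$\mu=\frac{r+1-\log_2(1+\alpha)}{2-\log_2(1+\alpha)}.$$
They pointed to the estimation of this minimum over the whole range of parameters as an open problem.

We determine the logarithm of the largest number of rows, up to a constant factor, over the whole range. Between the range of [2] and the range where the Sauer–Shelah bound is sharp, the answer follows a quadratic law. For example, fix $z>1$, let $q=\lfloor n^{1/z}\rfloor$, and let $k$ be superpolynomial in $n$ with $\log k=n^{o(1)}$. Our theorems give
$$k^{1/(z^2+1)-o(1)}\le\min_M\Pi_M(q)\le k^{1/z^2+o(1)}.$$
Here (1) and the Sauer–Shelah lemma guarantee only $k^{o(1)}$, while a Hamming ball has $\Pi_M(q)=k^{1/z+o(1)}$. The exponent $1/z^2$ is attained by the cliques of a random graph.

Section 2 states the results. Section 3 reduces the main upper bound to a linear inequality, which Section 4 proves. Section 5 gives the constructions, and Section 6 combines the bounds.

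## 2 Statement of the main theorems

Logarithms are in base 2, and $x_+=\max(x,0)$. For positive integers $q\le n$ and $T$, let $K=K(n,q,T)$ be the largest number of distinct rows in a binary matrix $M$ with $n$ columns and $\Pi_M(q)\le T$.

If $T\ge2^q$ then $K=2^n$. If $T\le q$ then $K=T$, because any $T+1$ distinct rows are separated by some $T$ columns [4]. From now on we assume $q<T<2^q$, and put
$$\tau=\log T,\qquad \ell=\log\frac{2q}{\tau},\qquad L=\log\frac{2n}{\tau},\qquad z=\frac L\ell .$$
Thus $1<\tau<q$ and $1<\ell\le L$.

**Theorem 2.1.** *If $q>2\tau$, then*
$$\log K\le\left(1+\frac{\log^2(n/\tau)}{\log^2(q/(2\tau))}\right)\tau .$$

**Theorem 2.2.** *For all $q\le n$ and $q<T<2^q$, with absolute implied constants,*
$$\log K=\Theta\Big(\min\big\{z^2\tau,\ L\log(2T/q)\big\}\Big).$$

For the asymptotic results we consider sequences of triples $(n,q,T)$ such that
$$q\to\infty,\qquad \log q=o(\tau),\qquad \tau=o(q).\tag{2}$$
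These conditions imply $\ell\to\infty$ and $\tau/\ell\to\infty$.

**Theorem 2.3.** *Assume (2), and let $\gamma=1-\log(1+q/n)\in[0,1)$.*

*(a) If $z=o(\ell)$, then*
$$(1-o(1))\max\{z^2,\ z+\gamma\}\le\frac{\log K}{\tau}\le(1+o(1))(z^2+\gamma).$$
*In this range, therefore, $\log K\sim(1+\gamma)\tau$ if $z\to1$, and $\log K\sim z^2\tau$ if $z\to\infty$.*

*(b) If $z/\ell\to\infty$, then $\log K\sim L\tau$.*

The case $z\to1$ agrees with the exponent of [2] for $r\to\infty$. For $q=\Theta(n)$ it extends that exponent from $\log k\le n^{o(1)}$ to $\log k=o(n)$.

The proofs depend on each other as follows.

```
Lemma 3.2, Obs. 3.3, Lemma 3.4, Thm. 3.1    -->  Thm. 2.1
Lemmas 5.1, 5.2                             -->  Cor. 5.3, Lemma 5.5
Thm. 2.1, Cor. 5.3                          -->  Thm. 2.2
Thm. 2.1, Cor. 5.3, Lemmas 5.4, 5.5, 6.1    -->  Thm. 2.3
```

## 3 A sufficient condition

We show that Theorem 2.1 follows from the next inequality, which is proved in Section 4.

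**Theorem 3.1.** *Let $2\le a<b$ be integers and let $c_t=(a-1-t)_+$. Suppose that $x_a,\dots,x_{b-1}\ge0$ satisfy $\sum_{j=a}^ic_{i-j}x_j\le1$ for $a\le i<b$. Then*
$$\sum_{j=a}^{b-1}jx_j\le\binom b2\Big/\binom a2 .$$

We view the rows of a matrix as a family $\mathcal F$ of subsets of $[n]=\{1,\dots,n\}$. The rows of the projection on $Q$ are then the *traces* $A\cap Q$ with $A\in\mathcal F$. A *down-set* is a family closed under taking subsets. Its traces on $Q$ are exactly its members contained in $Q$.

**Lemma 3.2** ([1, 9]). *For every family of subsets of $[n]$ there is a down-set of the same size which, on each $Q\subseteq[n]$, has at most as many traces.*

In all upper bounds we therefore take $\mathcal F$ to be a down-set with $K$ members and $\Pi_{\mathcal F}(q)\le T$. Since $T<2^q$, every member has at most $\tau$ elements. This gives the Sauer–Shelah bound
$$\log K\le\tau\log(en/\tau)\le\tau(L+1).\tag{3}$$

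We arrange $\mathcal F$ in a binary tree, in the spirit of the algorithm of Kleitman and Winston [12]. Queries are selected by their marginal probabilities, an idea also used by Campos and Samotij [6].

The nodes are nonempty subfamilies, and the root is $\mathcal F$. The *frequency* of an element at a node $\mathcal G$ is the fraction of members of $\mathcal G$ containing it. If $|\mathcal G|\ge2$, we query an element $v$ of least positive frequency. This frequency is less than 1. The *yes-child* consists of the members containing $v$, and the *no-child* of the others. No element is queried twice along a path.

Let $V(\mathcal G)$ be the union of the members of $\mathcal G$. Let $S(\mathcal G)$ be the set of elements answered yes on the path from the root to $\mathcal G$. It lies in every member of $\mathcal G$, so $|S(\mathcal G)|\le\tau$. For $x\ge0$, call a node *$x$-dense* if all its positive frequencies are at least $2^{-x}$. Every leaf is $x$-dense.

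**Observation 3.3.**

1. *If $\mathcal G$ is $x$-dense, then $|V(\mathcal G)|\le\tau2^x$. Otherwise its yes-child has fewer than $2^{-x}|\mathcal G|$ members.*
2. *Let $\mathcal G'$ and $\mathcal G''$ be disjoint nodes below $\mathcal G$, and let $Q$ contain $S(\mathcal G')\setminus S(\mathcal G)$ and $S(\mathcal G'')\setminus S(\mathcal G)$. Then $\mathcal G'$ and $\mathcal G''$ have no common trace on $Q$.*

*Proof.* The frequencies sum to at most $\tau$, and the queried element has the least positive frequency. This gives part 1. For part 2, consider the element queried where the two paths separate. It is answered yes on one path, so it lies in $Q$. It belongs to all members of one node and to no member of the other. ∎

**Lemma 3.4.** *Theorem 2.1 follows from Theorem 3.1.*

*Proof.* Put $\ell_0=\log(q/(2\tau))>0$ and $L_0=\log(n/\tau)>\ell_0$. Fix an integer $a\ge2$, and let $h=\ell_0/a$ and $b=\lceil L_0/h\rceil>a$.

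Choose $A\in\mathcal F$ uniformly at random. Let $\mathcal G_b$ be the root. For $a\le j<b$, let $\mathcal G_j$ be the first $jh$-dense node on the path from the root to $\{A\}$. The nodes $\mathcal G_b,\dots,\mathcal G_a$ occur in this order, possibly with repetitions. For each $j$, the possible values of $\mathcal G_j$ partition $\mathcal F$, and given $\mathcal G_j$ the set $A$ is uniform in it. By Observation 3.3 and the choice of $b$,
$$|V(\mathcal G_j)|\le\tau2^{jh}\qquad(a\le j\le b).$$

Let $g_j=\mathbb E\log|\mathcal G_j|$. Then $g_b=\log K$. Also $g_a\le\tau$, since $|V(\mathcal G_a)|\le q/2$. Define $x_j\ge0$ by
$$g_{j+1}-g_j=\tau jx_j .$$
Let $Y_j$ be the number of yes answers between $\mathcal G_{j+1}$ and $\mathcal G_j$. Each is given at a node that is not $jh$-dense, so it divides the size of the node by more than $2^{jh}$. Hence
$$h\,\mathbb EY_j\le\tau x_j.\tag{4}$$

Fix $i$ with $a\le i<b$, and put $i'=\max(a,i-a+1)$. Condition on $\mathcal G_{i+1}=\mathcal G$. Let $Q$ be a uniformly random subset of $V(\mathcal G)$ of size $\min(q,|V(\mathcal G)|)$. Since $q-\tau\ge q/2$, a subset $S$ of $V(\mathcal G)$ with $|S|\le\tau$ lies in $Q$ with probability at least $p^{|S|}$, where
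$$p=\frac{q/2}{\tau2^{(i+1)h}}=2^{-(i+1-a)h}.$$
There are at most $T$ traces on $Q$. Apply the second part of Observation 3.3 to the possible values $\mathcal G'$ of $\mathcal G_{i'}$, and average over $Q$. This gives
$$T\ge\sum_{\mathcal G'}p^{|S(\mathcal G')\setminus S(\mathcal G)|}
=\mathbb E\left[\frac{|\mathcal G_{i+1}|}{|\mathcal G_{i'}|}\,p^{Y_{i'}+\dots+Y_i}\;\middle|\;\mathcal G_{i+1}=\mathcal G\right].$$
Take logarithms, use Jensen's inequality, and average over $\mathcal G$. With (4) we obtain
$$\tau\ge\sum_{j=i'}^i\big(g_{j+1}-g_j-(i+1-a)h\,\mathbb EY_j\big)
\ge\tau\sum_{j=i'}^i(a-1-i+j)x_j=\tau\sum_{j=a}^ic_{i-j}x_j .$$

So Theorem 3.1 applies, and
$$\log K=g_a+\tau\sum_jjx_j\le\tau+\tau\binom b2\Big/\binom a2.$$
As $a\to\infty$ we have $b/a\to L_0/\ell_0$, which gives Theorem 2.1. ∎

## 4 Proving Theorem 3.1

We write the sum to be bounded as a nonnegative combination of the constraints.

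*Proof of Theorem 3.1.* Since $c_0>0$, we can define $\mu_{b-1},\dots,\mu_a$ successively by
$$\sum_{i=j}^{b-1}c_{i-j}\mu_i=j\qquad(a\le j<b).\tag{5}$$
These numbers are nonnegative. This is clear for $\mu_{b-1}$. Suppose that $j<b-1$ and $\mu_i\ge0$ for all $i>j$. Using $c_{t+1}\le\frac{a-2}{a-1}c_t$ and equation (5) for $j+1$, we get
$$c_0\mu_j=j-\sum_{i>j}c_{i-j}\mu_i\ge j-\frac{a-2}{a-1}(j+1)\ge0 .$$
Consequently
$$\sum_jjx_j=\sum_i\mu_i\sum_{j=a}^ic_{i-j}x_j\le\sum_i\mu_i .$$

To bound the last sum, add the equations (5). As $c_0+\dots+c_t=\binom a2-\binom{c_t}2$, the result is
$$\binom b2-\binom a2=\binom a2\sum_i\mu_i-\sum_i\binom{c_{i-a}}2\mu_i .$$
By (5) with $j=a$,
$$\sum_i\binom{c_{i-a}}2\mu_i\le\frac{a-1}2\sum_ic_{i-a}\mu_i=\binom a2 .$$
Thus $\binom a2\sum_i\mu_i\le\binom b2$. ∎

Together with Lemma 3.4, this establishes Theorem 2.1.

## 5 Matrices with small projections

The main construction takes as rows the cliques of a graph with no large dense subgraph.

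**Lemma 5.1.** *For $\delta\in(0,1)$ and $\theta\in(0,1]$ there is $C=C(\delta,\theta)\ge1$ with the following property. Let $s$ be an integer with $1\le s\le n/4$, and put $\lambda=\log(n/s)$, $p=2^{-\theta\lambda/s}$ and $\rho=p^{1-\delta}$. Then there is a graph on $[n]$ in which*

1. *at least a fraction $\frac12p^{\binom s2}$ of the $s$-sets are cliques, and*
2. *every nonempty set $W$ has a vertex with at most $\max\{\rho(|W|-1),Cs\}$ neighbours in $W$.*

*Proof.* Write $\mathrm{KL}(x,p)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p}$. The function
$$p\longmapsto\frac{\mathrm{KL}(p^{1-\delta},p)}{p^{1-\delta}\log(1/p)}$$
is continuous and positive on $(0,1)$. Its limits at 0 and 1 are $\delta$ and $\delta+(1-\delta)\ln(1-\delta)$, both positive. So it is bounded below by some $c=c(\delta)>0$. Since $\mathrm{KL}(x,p)$ is convex in $x$ and has its minimum 0 at $x=p$, the ratio $\mathrm{KL}(x,p)/x$ increases on $[p,1]$. Therefore
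$$\mathrm{KL}(x,p)\ge cx\theta\lambda/s\qquad(\rho\le x\le1).$$

Let $C=\max\{1,6/(c\theta)\}$, and take a random graph with edge probability $p$. If an $m$-set violates property 2, then $m-1>Cs$ and its edge density exceeds $\max\{\rho,Cs/(m-1)\}$. By the Chernoff bound, this has probability at most $2^{-cC\theta\lambda m/2}\le2^{-3\lambda m}$.

As $\lambda\ge2$, there are at most $(en/s)^m\le2^{2\lambda m}$ sets of size $m>s$. So property 2 fails with probability at most
$$\sum_{m>s}2^{-\lambda m}\le\tfrac122^{-\lambda s}\le\tfrac12p^{\binom s2}.$$
The expected fraction of $s$-sets that are cliques is $p^{\binom s2}$. Graphs failing property 2 contribute at most half of this, so some graph has both properties. ∎

The next count follows the method of [12].

**Lemma 5.2.** *Let a graph have property 2 above, with $\rho=2^{-\beta}$. Let $\mathcal F$ be a down-set of its cliques such that any set of at most $Cs$ vertices contains at most $R$ members, where $R\ge1$. Then for every $u\ge1$,*
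$$\log\Pi_{\mathcal F}(q)\le\log(qR)+3u+\frac{(\log(q/u)-\beta/2)_+^2}{2\beta}.$$

*Proof.* Let $f(x)=\sum_{t\ge0}\rho^{\binom t2}x^t/t!$. On $[0,\infty)$ this function is increasing and convex, with $f(0)=1$ and $f'(x)=f(\rho x)$.

We show by induction that every $m$-set $W$ contains at most $Rf(m)$ members. This is clear for $m=0$. Otherwise take $v\in W$ as in property 2. At most $Rf(m-1)$ members in $W$ avoid $v$. Deleting $v$ maps the others injectively to members inside the neighbourhood of $v$ in $W$. There are at most $R$ of these if that neighbourhood has at most $Cs$ vertices, and at most $Rf(\rho(m-1))$ otherwise. In both cases the total is at most
$$R\big(f(m-1)+f'(m-1)\big)\le Rf(m).$$

Finally, $f(q)\le1+qf'(q)\le2qf(\rho q)$. With $y=\log(q/u)-\beta/2$ we have
$$f(\rho q)=\sum_{t\ge0}\frac{u^t}{t!}\,2^{ty-\beta t^2/2}\le e^u\,2^{y_+^2/(2\beta)},$$
and $\log(2e^u)\le3u$. ∎

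**Corollary 5.3.** *For $\delta\in(0,1)$ there is $C'=C'(\delta)$ such that, for each integer $1\le s\le n/4$, some down-set $\mathcal F$ on $[n]$ has at least $(n/s)^{s/2}$ members and satisfies*
$$\log\Pi_{\mathcal F}(q)\le\log q+C's+\frac{(\log(q/s)-\beta/2)_+^2}{2\beta},\qquad\text{where }\beta=\frac{(1-\delta)\log(n/s)}s .$$

*Proof.* Take all cliques of the graph in Lemma 5.1 with $\theta=1$. Their number is at least $\frac122^{s\lambda-\lambda(s-1)/2}\ge2^{s\lambda/2}$. Apply Lemma 5.2 with $R=2^{Cs}$ and $u=s$. ∎

When $z$ is close to 1 we use a union of randomly placed cubes, as in [2, 3].

**Lemma 5.4.** *Assume (2) and $z\le2$. Then $\log K\ge(z+\gamma-o(1))\tau$.*

*Proof.* Fix $\varepsilon\in(0,1)$ and put
$$\alpha=\frac qn,\qquad d=\lfloor(1-\varepsilon)\tau\rfloor,\qquad t=\lfloor d/\ell\rfloor,\qquad N=\left\lceil\alpha^{-t}\Big(\frac2{1+\alpha}\Big)^d\right\rceil .$$
Since $\log(1/\alpha)=(z-1)\ell$, we have $\log(N2^d)=(z+\gamma+o(1))d$. Choose independent uniform $d$-sets $D_1,\dots,D_N\subseteq[n]$, and let $\mathcal F$ consist of all their subsets.

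Given $D_i$, a subset of it with at least $d/2$ elements lies in another $D_j$ with probability at most
$$N(d/n)^{d/2}\le2^{2d+1-(\ell-1)d/2}=o(1).$$
Thus eventually $\mathbb E|\mathcal F|\ge N2^d/4$. As $|\mathcal F|\le N2^d$, we have $|\mathcal F|\ge N2^d/8$ with probability at least $1/8$.

Fix a $q$-set $Q$. Let $Z_i\in[0,1]$ be $2^{-d}$ times the number of subsets of $D_i\cap Q$ with at least $t$ elements, and let $Z=\sum_iZ_i$. Then
$$\mathbb EZ\le\frac N{2^d}\sum_{j\ge t}\binom dj\alpha^j\le\frac N{2^d}\binom dt\alpha^t(1+\alpha)^d\le2\binom dt .$$
By independence, $\mathbb Ee^Z\le e^{2\mathbb EZ}$. Markov's inequality and a union bound show that, with probability at least $1-e^{-3}>7/8$, every $Q$ has $Z\le4\binom dt+q\ln n+3$.

Take an outcome where both events hold. Here $t=o(d)$, $\log n=O(\log q)$ and $\log(eq/t)\sim\ell$. Hence
$$\Pi_{\mathcal F}(q)\le(eq/t)^t+2^d\left(4\binom dt+q\ln n+3\right)=2^{(1+o(1))d},$$
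which is eventually at most $T$. Let $\varepsilon\to0$. ∎

For very large $n$ we combine the graph with random simplicial complexes of the kind used by Bukh and Goaoc [5].

**Lemma 5.5.** *Assume (2) and $z/\ell\to\infty$. Then $\log K\ge(1-o(1))L\tau$.*

*Proof.* Fix $\varepsilon\in(0,1/4)$. Let $C=C(1/2,\varepsilon)$ be given by Lemma 5.1, and put $\eta=\varepsilon/C$. Fix an integer $d\ge\log(4/\eta)/\varepsilon$. Then fix $m_0$ such that $d\log(m+1)\le\eta m$ for $m>m_0$. Put
$$g=\lfloor(1-3\varepsilon)\tau/d\rfloor,\qquad s=gd,\qquad N=\lfloor n/g\rfloor,\qquad\lambda=\log(n/s).$$
Both $\lambda$ and $\log N$ equal $L+O(1)$, and so tend to infinity.

On $N$ points, mark each nonempty set of size at most $d$ independently with probability $N^{-1/2^d}$. Let $\mathcal B$ be the down-set of sets all of whose nonempty subsets are marked. A given $d$-set belongs to $\mathcal B$ with probability at least $1/N$. For $1\le m\le m_0$, the probability that some $m$-set has $3m2^d$ or more marked subsets is $O(N^{m-3m})=O(N^{-2})$.

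We can therefore choose $\mathcal B$ with at least $\binom Nd/(2N)$ members of size $d$, and with at most $4m2^d$ members in each $m$-set for $1\le m\le m_0$. A larger $m$-set contains at most $(m+1)^d$ members. Since $\log(4m)\le\log(4/\eta)+\eta m$, every $m$-set, for every $m\ge0$, contains at most $2^{(1+\varepsilon)d+\eta m}$ members.

Place $g$ copies of $\mathcal B$ on disjoint subsets of $[n]$. Let $\mathcal J$ consist of all unions of one member from each copy. Any set of at most $Cs$ points contains at most $R=2^{(1+2\varepsilon)s}$ members of $\mathcal J$. Since $1/d\le\varepsilon/2$, the number of members of size $s$ is eventually at least
$$\left(\binom Nd\Big/(2N)\right)^g\ge2^{(1-\varepsilon)s\lambda}.$$

Take the graph of Lemma 5.1 with $\delta=1/2$ and $\theta=\varepsilon$, and permute its vertices at random. Each $s$-set is then a clique with probability at least $\frac122^{-\varepsilon s\lambda/2}$. So for some permutation, the down-set $\mathcal F$ of members of $\mathcal J$ that are cliques has size at least $2^{(1-2\varepsilon)s\lambda}$.

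Apply Lemma 5.2 with $\beta=\varepsilon\lambda/(2s)$ and $u=\tau/\ell$. As $\log(q/u)\le2\ell$ and $\ell^2=o(L)$, eventually
$$\log\Pi_{\mathcal F}(q)\le(1+2\varepsilon)s+\log q+\frac{3\tau}\ell+\frac{4s\ell^2}{\varepsilon\lambda}\le(1-\varepsilon+o(1))\tau<\tau .$$
Thus $\log K\ge(1-5\varepsilon-o(1))L\tau$. Let $\varepsilon\to0$. ∎

## 6 Proving Theorems 2.2 and 2.3

When $q$ is a constant fraction of $n$, we sharpen Theorem 2.1 by applying (1) inside the nodes of the tree.

**Lemma 6.1.** *Suppose $q>2\tau$, and put $p=(q-2\tau)/n$ and $\ell_0=\log(q/(2\tau))$. Then*
$$\left(1-\frac{\log(1/p)}{\ell_0}\right)\log K\le\big(2-\log(1+p)\big)\tau+1 .$$

*Proof.* Let $\mathcal G$ be the first $\ell_0$-dense node on the path to a uniformly random member of $\mathcal F$. By Observation 3.3, $|\mathcal G|\le T$ and $\ell_0|S(\mathcal G)|\le\log K$.

Let $Q$ be a uniform $q$-subset of $[n]$. Fix a possible value of $\mathcal G$, and write $S=S(\mathcal G)$ and $s=|S|$. The event $S\subseteq Q$ has probability at least $p^s$. Given this event, $Q\setminus S$ is a uniform $(q-s)$-subset of the other columns, and the members of $\mathcal G$ are distinct on those columns.

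By (1), the conditional expected number of traces of $\mathcal G$ is at least that of $H_{n-s,|\mathcal G|}$. This matrix shows all patterns on a set $D$ of $\lfloor\log|\mathcal G|\rfloor\le\tau$ columns. So the expectation is at least
$$\sum_{B\subseteq D}\Pr(B\subseteq Q\mid S\subseteq Q)\ge(1+p)^{|D|}.$$

Different values of $\mathcal G$ with $S(\mathcal G)\subseteq Q$ have no common trace, by Observation 3.3. Summing over these values and averaging over $Q$ gives
$$T\ge\mathbb E\left[\frac K{|\mathcal G|}\,p^{|S(\mathcal G)|}(1+p)^{\log|\mathcal G|-1}\right].$$
Substitute the two bounds from the first paragraph, using $0<\log(1+p)<1$, and take logarithms. ∎

*Proof of Theorem 2.2.* Put $\kappa=\log(2T/q)\in(1,\tau]$ and $\sigma=\min\{\tau L/\ell^2,\kappa\}$. We must show that $\log K=\Theta(L\sigma)$. If $T\ge q^2$, then $\kappa\ge\tau/2$. If $T<q^2$, then
$$\tau<2\log q,\qquad\ell\ge\tfrac13\log q,\qquad L\ge\tfrac13\log n.\tag{6}$$

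**Upper bound.** We have $\log K=O(z^2\tau)$, by Theorem 2.1 if $\ell\ge4$ and by (3) if $\ell<4$. If $T\ge q^2$, then (3) also gives $\log K=O(L\kappa)$.

Suppose $T<q^2$, and let $d=\lceil2\kappa\rceil+4$. Then $2^{d/2}\ge d$ and $2^{d/2}\ge8T/q$. We claim that the members of $\mathcal F$ of size at least $d$ cover at most $q$ elements. If $d>q$ there are no such members. If $d\le q$ and the claim fails, we can successively choose $\lfloor q/d\rfloor$ members of size $d$, each with an element outside the earlier ones. Their union has at most $q$ elements and contains at least
$$\lfloor q/d\rfloor2^{d-1}\ge q2^d/(4d)\ge2T$$
members, a contradiction. Hence $K\le T+n^d$, and (6) gives $\log K=O(L\kappa)$.

**Lower bound.** Let $c\le1/72$ be a sufficiently small absolute constant, and let $s=\lfloor c\sigma\rfloor$. If $s=0$, the empty set and the singletons show that $\log K\ge\log n\ge L/2\ge cL\sigma/2$.

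Otherwise $c\sigma/2\le s\le c\tau$, so $s\le n/4$ and $\log(n/s)\ge L$. Corollary 5.3 with $\delta=1/2$ gives a down-set with at least $2^{cL\sigma/4}$ members, and $\beta\ge L/(2s)$. To verify $\Pi_{\mathcal F}(q)\le T$ we need
$$1+C's+E\le\kappa,\qquad\text{where }E=\frac{(\log(q/s)-\beta/2)_+^2}{2\beta}.$$
As $1\le s\le c\kappa$, we have $1+C's\le\kappa/2$ for small $c$. It remains to bound $E$.

*Case 1: $T<q^2$.* By (6), $\beta\ge\ell^2/(2c\tau)\ge(\log q)/(36c)\ge2\log q$. So $E=0$.

*Case 2: $T\ge q^2$.* Now $\sigma\ge\tau/(2\ell)$, so $\log(q/s)\le\ell+\log(2\ell/c)\le\ell\log(8/c)$. For small $c$,
$$E\le\frac{s\ell^2\log^2(8/c)}L\le c\tau\log^2(8/c)\le\frac\tau4\le\frac\kappa2 .\qquad∎$$

*Proof of Theorem 2.3.* Part (b) follows from (3) and Lemma 5.5.

For the upper bound in (a), we may pass to a subsequence along which $q/n$ converges. If the limit is 0, then $\gamma\to1$, and Theorem 2.1 gives
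$$\frac{\log K}\tau\le1+\Big(\frac{L-1}{\ell-2}\Big)^2=(1+o(1))(z^2+\gamma).$$
If the limit is positive, then $z\to1$. In Lemma 6.1 we then have $p=q/n-o(1)$ and $\ell_0\to\infty$, so $\log K\le(1+\gamma+o(1))\tau$.

For the lower bound in (a), fix $\delta\in(0,1/4)$ and apply Corollary 5.3 with
$$s=\lfloor2(1-2\delta)\tau z/\ell\rfloor .$$
We have $s=o(\tau)$, and eventually $s\ge\tau/\ell$. Hence $\log(n/s)\ge L$ and $\log(q/s)\le\ell+\log\ell$, and eventually
$$\log\Pi_{\mathcal F}(q)\le o(\tau)+\frac{s(\ell+\log\ell)^2}{2(1-\delta)L}\le\Big(\frac{1-2\delta}{1-\delta}+o(1)\Big)\tau<\tau .$$
It follows that $\log K\ge sL/2=(1-2\delta-o(1))z^2\tau$. Letting $\delta\to0$ gives the bound $z^2$. The bound $z+\gamma$ follows from this one when $z>2$, and from Lemma 5.4 when $z\le2$. ∎

## 7 Conclusion

We have determined, up to a constant factor in the exponent, how large a concept class can be when no $q$ instances separate more than $T$ of its concepts.

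Under (2), the leading constant remains open in two ranges. One is $z=\Theta(\ell)$, where the quadratic law gives way to the Sauer–Shelah bound. The other is constant $z>1$. For $z=2$, for example, we know only that $\log K/\log T$ is asymptotically between 4 and 5. When $T$ is polynomial or exponential in $q$, we have determined only the order of $\log K$.

Finally, it was asked in [11] whether computing $m_q(M)$ is fixed-parameter tractable in $q$. A short argument shows that it is not, unless $\mathrm{FPT}=\mathrm{W}[2]$. Let the rows of $M$ be the incidence vectors of distinct nonempty sets, and form $M'$ by adding a zero row. The new row gives a new pattern on $Q$ exactly when $Q$ meets every set. So $m_q(M')-m_q(M)$ counts the hitting sets of size $q$, and deciding whether one exists is $\mathrm{W}[2]$-complete.
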